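# On the Largest Ansatz Spaces for Matrix Polynomials

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how large an ansatz space for real or complex $n\times n$ matrix polynomials of degree $k\ge2$ can be. We admit every linear equation $\Psi(L)=v\otimes P$, with an ansatz vector $v$ of length $r$, that is always solvable and whose solutions are generically strong linearizations of $P$. No block structure is assumed. The resulting spaces have dimension at most $k(k-1)n^2+r$. Up to constant changes of basis and transposition of $P$, equality holds only for the $k$ block Kronecker ansatz spaces if $r=1$, and only for $\mathbb L_1$ and $\mathbb L_2$, with $v$ confined to a subspace, if $r\geq 2$. We also classify the intersections of block Kronecker ansatz spaces in arbitrary relative position, provided that the intersection is again an ansatz space. Each is described by an integer and a scalar polynomial $w$. The roots of $w$ are the excluded eigenvalues, and its divisors enumerate the block Kronecker ansatz spaces that contain the intersection.

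## 1. Introduction

Let $P(\lambda)=\sum_{i=0}^kP_i\lambda^i$ be an $n\times n$ matrix polynomial of degree $k\ge2$. A convenient way to produce linearizations of $P$ is to impose a linear equation on an unknown pencil $L$. Put $\Lambda_j=[\lambda^j\ \cdots\ \lambda\ 1]^T\otimes I_n$. The equation
$$L\Lambda_{k-1}=v\otimes P$$
and its left-hand counterpart define the spaces $\mathbb L_1(P)$ and $\mathbb L_2(P)$ of Mackey, Mackey, Mehl and Mehrmann [11]. They have dimension $k(k-1)n^2+k$, and their intersection is $\mathbb{DL}(P)$.

Starting from the block Kronecker pencils of [6], Faßbender and Saltenberger [9] introduced, for $\epsilon+\eta+1=k$, the two-sided equation
$$(\Lambda_\eta^T\oplus I_{\epsilon n})\,L\,(\Lambda_\epsilon\oplus I_{\eta n})=\alpha P\oplus0_{\epsilon n\times\eta n}.\tag{1}$$
Its solutions form the block Kronecker ansatz space $\mathbb G_{\eta+1}(P)$. The same pencils were found independently in [1].

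The results of [9] have three features that call for an explanation. The dimension of $\mathbb G_{\eta+1}(P)$ is $k(k-1)n^2+1$ whatever the value of $\eta$. The ansatz vector has shrunk to a scalar $\alpha$, and it is restored in [9] only for $\eta=0$ and $\eta=k-1$. Finally, the double spaces $\mathbb{DG}_{\eta+1}=\mathbb G_{\eta+1}\cap\mathbb G_{k-\eta}$, $\eta<\epsilon$, lie in all intermediate spaces (the "superpartition property"), but fail to linearize a regular $P$ with the eigenvalue zero. Are these accidents of equation (1), which a better equation would avoid?

We show that they are not. Among all linear ansatz equations in the sense of Definition 1, we prove the following. Here "up to equivalence" refers to constant changes of basis and to replacing $P$ by $P^T$.

* With a scalar on the right-hand side, the largest possible dimension is $k(k-1)n^2+1$. Up to equivalence, exactly the $k$ block Kronecker ansatz spaces attain it (Theorem 1).
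* With an ansatz vector of length $r\ge2$, the bound is $k(k-1)n^2+r$, and only subspaces of $\mathbb L_1$ and $\mathbb L_2$ attain it. In particular, these two are the largest ansatz spaces of all (Theorem 4, Corollary 1).
* If copies of block Kronecker ansatz spaces, in arbitrary bases, intersect in an ansatz space, then one change of basis brings them all to a normal form built from a $\mathbb{DL}$ pencil. Superpartition and eigenvalue exclusion always occur, and both are governed by one scalar polynomial (Theorems 2 and 3).

Earlier work on ansatz spaces, such as [3, 9, 11, 13], studies particular equations. The papers [1, 2] place known Fiedler-like pencils, including the standard basis of $\mathbb{DL}(P)$, in block Kronecker or related forms. The classifications of companion matrices and pencils in [4, 8] concern scalar polynomials and assume sparsity. We are not aware of an earlier bound or converse theorem for arbitrary ansatz equations.

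Two of our tools are borrowed. Isotropy for a trace form, combined with a triangularization theorem, is a familiar route to Gerstenhaber's theorem on nilpotent spaces [7, 12]. The description of block matrices by bivariate polynomials, and of $\mathbb{DL}$ pencils as Bézoutians, is taken from [13].

Section 2 fixes the notation. Section 3 treats scalar ansatz equations, Section 4 intersections, and Section 5 ansatz vectors. Section 6 concludes.

## 2. Basic Notation

Throughout, $\mathbb F$ is $\mathbb R$ or $\mathbb C$, $n\ge1$, $k\ge2$ and $N=kn$. "Almost every" means outside a proper algebraic subset.

We write $\Pi_j$ for the polynomials of grade $j$, that is, of degree at most $j$, and $|f|$ for the grade of $f$. A nonzero element of $\Pi_j$ is regarded as a binary form of degree $j$ and called a *form*. It has $j$ roots in $\mathbb C\cup\{\infty\}$. Divisibility and coprimality of forms take the root $\infty$ into account.

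A pencil $L$ is a strong linearization of $P$ if $L$ is unimodularly equivalent to $P\oplus I$ and the same holds for their reversals. We let $K_j$ be the $jn\times(j+1)n$ block bidiagonal pencil with blocks $-I_n$ and $\lambda I_n$, so that $K_j\Lambda_j=0$.

### 2.1. Ansatz Systems

**Definition 1 (Ansatz System).** An *ansatz system of length $r\geq1$* consists of a subspace $\mathcal V\subseteq\Pi_1^{N\times N}$ and a surjective linear map $\Psi:\mathcal V\to\Pi_k^{rn\times n}$ with the following property. For almost every triple $(v,P,L)\in\mathbb F^r\times\Pi_k^{n\times n}\times\mathcal V$ satisfying $\Psi(L)=v\otimes P$, the pencil $L$ is a strong linearization of $P$. The *ansatz spaces* of the system are
$$\mathbb A(P)=\{L\in\mathcal V:\ \Psi(L)=v\otimes P\text{ for some }v\in\mathbb F^r\}.$$

The triples in question are parametrized by $\mathbb F^r\times\Pi_k^{n\times n}\times\ker\Psi$. For $P\neq0$ we have $\dim\mathbb A(P)=\dim\ker\Psi+r$. The spaces $\mathbb L_1$, $\mathbb L_2$ and $\mathbb{DL}$ come from systems of length $k$.

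A system of length one is called *scalar*, and we write $\Phi$ for its map. The condition then says that almost every $L\in\mathcal V$ is a strong linearization of $\Phi(L)$.

Two systems are *equivalent* if there are $E,F\in\mathrm{GL}_N(\mathbb F)$ such that $\mathbb A(P)=E\,\mathbb A'(P)F$ for all $P$, or $\mathbb A(P)=E\,\mathbb A'(P^T)F$ for all $P$.

### 2.2. Known Results

Let $\mathcal G_\eta$ be the space of all pencils
$$L=\begin{bmatrix}M&K_\eta^TC_2\\ C_1K_\epsilon&0\end{bmatrix},\qquad \Phi_\eta(L)=\Lambda_\eta^TM\Lambda_\epsilon,\tag{2}$$
with an arbitrary pencil $M$ and constant square matrices $C_1,C_2$. Its dimension is $(k^2+1)n^2$.

By [9, Thms. 1–4], this is a scalar system whose ansatz spaces are the $\mathbb G_{\eta+1}(P)$. Every regular $L\in\mathcal G_\eta$ is a strong linearization of $P=\Phi_\eta(L)$ and factors as
$$L=\begin{bmatrix}I&Z_1\\0&C_1\end{bmatrix}\mathcal F_P\begin{bmatrix}I&0\\Z_2&C_2\end{bmatrix},\tag{3}$$
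where the outer factors are constant and invertible and $\mathcal F_P$ depends only on $P$. Moreover,
$$\ker\Phi_\eta=\{Z\,[K_\epsilon\ \ 0]+[K_\eta\ \ 0]^TZ' :\ Z,Z'\text{ constant}\}.\tag{4}$$

A *Kronecker system of type $\eta$* is a space $E\mathcal G_\eta F$, with $E,F\in\mathrm{GL}_N(\mathbb F)$, together with the map $L\mapsto\Phi_\eta(E^{-1}LF^{-1})$.

We use three further results.

* **Frobenius' theorem** (see [5]). A linear bijection of $\mathbb F^{n\times n}$ that multiplies the determinant by a nonzero constant has the form $G\mapsto RGS$ or $G\mapsto RG^TS$.
* **Jacobson's theorem** [10, Ch. II]. A space of nilpotent matrices closed under $A\circ A'=AA'+A'A$ is similar to a space of strictly upper triangular matrices.
* **Eigenvalue exclusion** [11, Thms. 4.3, 6.7]. Let $P$ be regular of degree $k$. The pencil in $\mathbb{DL}(P)$ with ansatz polynomial $v\in\Pi_{k-1}$, $v\neq0$, is a strong linearization if and only if no root of the form $v$ is an eigenvalue of $P$.

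## 3. Scalar Ansatz Spaces of Maximal Dimension

Let $(\mathcal V,\Phi)$ be a scalar system. For $z\in\mathbb F$ put $\phi_z(L)=\Phi(L)(z)$. Since $\Phi$ is onto, the functions $\det\phi_z$ are irreducible, pairwise nonproportional polynomials on $\mathcal V$.

We need two elementary facts. If a nonzero polynomial is invariant under translation along a vector, so are its factors. If $\det(G+tA)$ is independent of $t$ for all $G$, then $\operatorname{tr}(G^{-1}A)=0$ for all invertible $G$, so that $A=0$.

**Lemma 1.**

(a) *There is a nonzero polynomial $c$ on $\mathcal V$ with $\det L(\lambda)=c(L)\det\Phi(L)(\lambda)$.*

(b) *If $H\in\mathcal V$ and $H(z)=0$, then $\phi_z(H)=0$, and $c$ is invariant under translation along $H$.*

(c) *Let $0\ne\xi\in\mathbb F^N$, and let $U\subsetneq\mathbb F^N$ be a subspace. Only finitely many $z$ have the property that $L(z)^{-1}\xi\in U$ whenever $L\in\mathcal V$ and $L(z)$ is invertible.*

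*Proof.* (a) Write $L=\lambda X+Y$ and $P=\Phi(L)$. The identity holds with the nonzero rational function $c=\det Y/\det P_0=\det X/\det P_k$. The two denominators are coprime, so $c$ is a polynomial.

(b) The polynomial $L\mapsto\det L(z)=c\cdot\det\phi_z$ is invariant under translation along $H$. Apply the two facts above.

(c) Otherwise some $\zeta\ne0$ satisfies $\zeta^T\operatorname{adj}(L(\lambda))\xi=0$ identically in $L$ and $\lambda$. Regard $L=\lambda X+Y$ as one pencil over the field $\mathbb K$ of rational functions on $\mathcal V$. Expansion of $L(\lambda)^{-1}$ at infinity gives $\zeta^T(X^{-1}Y)^iX^{-1}\xi=0$ for all $i\geq0$. Thus $X^{-1}Y$ has a proper nonzero invariant subspace, and $\det P(\lambda)$ is reducible in $\mathbb K[\lambda]$.

However, the invertible substitution $P_0\mapsto P_0-\sum_{i\ge1}\lambda^iP_i$ turns $\det P(\lambda)$ into $\det P_0$. Hence $\det P(\lambda)$ is irreducible in $\mathbb F[\mathcal V][\lambda]$, and by Gauss' lemma in $\mathbb K[\lambda]$. ∎

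The next lemma compares the values of a pencil at two points.

**Lemma 2 (Dimension Bound).** *We have $\dim\mathcal V\le N^2+n^2$.*

*Proof.* Put $\mathcal H=\mathbb F^{N\times N}\oplus\mathbb F^{n\times n}$ and $e_z(H)=(H(z),\phi_z(H))\in\mathcal H$. If $L_0\in\mathcal V$ and $L_0(z)$ is invertible, then
$$q_z(A,S)=\operatorname{tr}\big[(L_0(z)^{-1}A)^2\big]-\operatorname{tr}\big[(\phi_z(L_0)^{-1}S)^2\big]$$
is a nondegenerate quadratic form on $\mathcal H$. Differentiating the logarithm of the identity in Lemma 1(a) twice, we find
$$q_z(e_z(H))=-\frac{d^2}{dt^2}\log c(L_0+tH)\Big|_{t=0}.$$
The right-hand side does not depend on $z$.

Take $z'\ne z$ with $L_0(z')$ invertible. A pencil is determined by two of its values. Hence $(e_z,e_{z'})$ embeds $\mathcal V$ as a totally isotropic subspace of $(\mathcal H\oplus\mathcal H,\ q_z\oplus-q_{z'})$, and $\dim\mathcal V\le\dim\mathcal H$. ∎

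In the case of equality, the values $J_z=\{L(z):L\in\mathcal V\}$ have a rigid structure.

**Lemma 3.** *Suppose $\dim\mathcal V=N^2+n^2$. There is a space $T$ of constant matrices with $T+\lambda T\subseteq\mathcal V$ such that the following holds for every $z\in\mathbb F$. There are flags $0=V_0\subsetneq\dots\subsetneq V_s=\mathbb F^N$ and $0=W_0\subsetneq\dots\subsetneq W_s=\mathbb F^N$ with $\dim V_i=\dim W_i$, and an index $j$, all depending on $z$, such that:*

(a) *$J_z=\{G:\ GV_i\subseteq W_i\text{ for all }i\}$. We write $G_i:V_i/V_{i-1}\to W_i/W_{i-1}$ for the diagonal blocks of $G$.*

(b) *The block $G_j$ is $n\times n$. For some fixed invertible $R,S$, either $\phi_z(L)=R\,L(z)_j\,S$ for all $L$, or $\phi_z(L)^T=R\,L(z)_j\,S$ for all $L$.*

(c) *$T=\{G\in J_z:\ G_i=0\text{ for all }i\ne j\}$.*

*Proof. Step 1: the space $T$.* The isotropic subspace in Lemma 2 now equals its own orthogonal complement. So $h\in\mathcal H$ is $q_z$-orthogonal to $e_z(\mathcal V)$ if and only if $(h,0)$ belongs to this subspace. By Lemma 1(b), this says
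$$e_z(\mathcal V)^\perp=\{e_z((\lambda-z')A):A\in T_{z'}\},\qquad T_{z'}=\{A:(\lambda-z')A\in\mathcal V\}.$$
The first components of the elements on the right form $T_{z'}$, while the left side does not involve $z'$. Since $L_0$ can be chosen invertible at any three given points, $T=T_{z'}$ is independent of $z'$. Thus $T+\lambda T\subseteq\mathcal V$. As $e_z((\lambda-z)A)=0$ for $A\in T$, we obtain
$$e_z(\mathcal V)^\perp=e_z(T),\qquad \dim T+\dim J_z=N^2+n^2.\tag{5}$$
This holds for every choice of $L_0$ with $L_0(z)$ invertible.

*Step 2: proof of (a).* Fix $z$. After multiplying $\mathcal V$ by a constant matrix we may assume $I\in J:=J_z$. Let $J^\circ$ be the annihilator of $J$ for the trace form, and put $U=\{A\in T:\phi_z(A)=0\}\subseteq J$.

Apply (5) to elements $(A,0)$, with $L_0(z)=G$. This gives $U=GJ^\circ G$ for every invertible $G\in J$. Hence $U=J^\circ$, and by density $GUG\subseteq U$ for all $G\in J$. Replacing $G$ by $I+G$ yields $J\circ U\subseteq U$. Since $\operatorname{tr}((G\circ G')A)=\operatorname{tr}(G'(G\circ A))$, we also get $J\circ J\subseteq J$.

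The space $U$ contains all powers of its elements, and these have trace zero because $I\in J$. So $U$ consists of nilpotent matrices. By Jacobson's theorem we may assume that they are strictly upper triangular. Then $J=U^\circ$ contains all upper triangular matrices.

For $G\in J$ and $a<b$ we have $E_{aa}\circ(E_{bb}\circ G)=g_{ab}E_{ab}+g_{ba}E_{ba}\in J$, and $E_{ab}\in J$. Therefore $J$ is spanned by matrix units. The relation "$E_{ab}\in J$" is reflexive and total. It is transitive because $E_{ab}\circ E_{bd}=E_{ad}$ for distinct $a,b,d$. So $J$ is a full block upper triangular algebra.

*Step 3: proof of (b) and (c).* Up to a constant, $c\cdot\det\phi_z$ is the product of the irreducible polynomials $\det L(z)_i$. Hence $\det\phi_z$ is proportional to one of them, say the $j$th, and $c$ is proportional to the product of the others. Comparing degrees shows that the $j$th block is $n\times n$. If $L(z)_j=0$, then $\det\phi_z$ is invariant under translation along $L$, so $\phi_z(L)=0$. Thus $\phi_z$ is a linear function of the $j$th block, and Frobenius' theorem gives (b).

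Every $A\in T$ is a difference of two pencils in $\mathcal V$, each of which vanishes at some point. By Lemma 1(b), $c$ is invariant under translation along $A$. Hence $A_i=0$ for $i\ne j$. This is one inclusion in (c), and the dimensions agree by (5). ∎

The flags may move with $z$, but $T$ does not. This leaves only one possibility.

**Theorem 1 (Characterization of the Block Kronecker Ansatz Spaces).** *Every scalar ansatz system satisfies*
$$\dim\mathbb A(P)\le k(k-1)n^2+1\qquad(P\ne0).$$
*Equality holds if and only if $(\mathcal V,\Phi)$ or $(\mathcal V,\Phi^T)$ is a Kronecker system. In that case the system is equivalent to exactly one of $\mathbb G_1,\dots,\mathbb G_k$.*

*Proof.* We have $\dim\mathbb A(P)=\dim\mathcal V-(k+1)n^2+1$. So the bound is Lemma 2, and Kronecker systems attain it.

Assume equality. Choose an infinite set $\mathcal Z\subseteq\mathbb F$ on which $s$, $j$, the block sizes and the alternative in Lemma 3(b) are constant. Replacing $\Phi$ by $\Phi^T$ if necessary, we assume the first alternative.

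*Step 1: at most one block precedes and at most one follows the $j$th.* Let $\xi\in V_i\setminus V_{i-1}$. By Lemma 3(c), $T\xi=W_{i-1}$ if $i\ne j$, and $T\xi=W_j$ if $i=j$.

If $j\ge3$, then $V_1$ is the common kernel of $T$, and $W_1$ is the smallest nonzero space of the form $T\xi$. If $j\le s-2$, then $W_{s-1}$ is the largest space of the form $T\xi$, and $V_{s-1}=\{\xi:T\xi\ne W_{s-1}\}$. In either case some pair $V_i,W_i$ with $0<i<s$ is independent of $z\in\mathcal Z$. As $L(z)^{-1}W_i=V_i$ for invertible $L(z)$, this contradicts Lemma 1(c).

Allowing empty blocks, we may therefore write the flags as $V_1\subset V_2(z)$ and $W_1(z)\subset W_2$, of dimensions $p$ and $p+n$. Here
$$T=\{G:\ GV_1=0,\ \operatorname{range}G\subseteq W_2\},$$
so $V_1$ and $W_2$ do not depend on $z\in\mathcal Z$.

*Step 2: a two-sided ansatz equation.* Choose bases in which $W_2$ is spanned by the first $p+n$ unit vectors and $V_1$ by the last $p$. Let $M$ be the leading $(p+n)\times(N-p)$ block of $L$. Then $T$ consists of all constant matrices supported in this block. By Lemma 3(b),
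$$\phi_z(L)=R_zM(z)S_z\qquad(z\in\mathcal Z),$$
where $\ker R_z=W_1(z)$ and $\operatorname{range}S_z=V_2(z)/V_1$.

For $A\in T$, Lemma 1(b) gives $\phi_z((\lambda-z)A)=0$ for all $z$. Hence $\lambda\Phi(A)=\Phi(\lambda A)$, and $\Phi(A)$ has degree at most $k-1$. Form the polynomial matrix whose entry in position $((a,b),(b',d))$ is $\Phi(E_{bb'})_{ad}$. At $z\in\mathcal Z$ this entry equals $(R_z)_{ab}(S_z)_{b'd}$. So the matrix has rank one and is a polynomial column times a polynomial row. We obtain matrix polynomials $R,S$ with
$$\Phi(L)=RMS\quad(L\in\mathcal V),\qquad\deg R+\deg S\le k-1.$$
For $z\in\mathcal Z$, $R(z)$ and $S(z)$ are nonzero multiples of $R_z$ and $S_z$.

*Step 3: identification of $R$ and $S$.* Choose $\eta\ge\deg R$ and $\epsilon\ge\deg S$ with $\eta+\epsilon=k-1$. Write $R=\Lambda_\eta^T\hat R$ and $S=\hat S\Lambda_\epsilon$ with constant $\hat R,\hat S$.

A nonzero $\xi\in\ker\hat R$ would lie in every $W_1(z)$, so that $L(z)^{-1}\xi\in V_1$. If $\hat S$ were not surjective, all the spaces $V_2(z)=L(z)^{-1}W_2$ would lie in one proper subspace. Lemma 1(c) rules out both. Thus $p+n\le(\eta+1)n$ and $N-p\le(\epsilon+1)n$. This forces $p=\eta n$, and $\hat R,\hat S$ are invertible.

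Absorb $\hat R$ and $\hat S$ into the bases. The relations $L(z)V_1\subseteq W_1(z)$, $L(z)V_2(z)\subseteq W_2$ and $\Phi(L)=\Lambda_\eta^TM\Lambda_\epsilon$ now state that $L$ satisfies (1) with right-hand side $\Phi(L)\oplus0$. So $\mathcal V\subseteq\mathcal G_\eta$ and $\Phi=\Phi_\eta|_{\mathcal V}$. The dimensions are equal.

*Step 4: the type is an invariant.* Let $\mathcal N=\ker\Phi_\eta$ and $\mathcal N(z)=\{L(z):L\in\mathcal N\}$. By (4),
$$\mathcal N(z)\xi=\begin{cases}W_1(z),&0\ne\xi\in V_2(z),\\ \mathbb F^N,&\xi\notin V_2(z).\end{cases}\tag{6}$$
Since $\dim W_1(z)=\eta n$, different types are inequivalent. ∎

**Example 1.** Theorem 1 is not a consequence of every scalar system lying in a Kronecker system. For $n=1$ and $k=2$, the pencils
$$L=\begin{bmatrix}P_1\lambda+P_0&-P_0\lambda\\-P_2&P_2\lambda+P_1\end{bmatrix}$$
satisfy $\det L=P_1P(\lambda)$ and form a scalar system. In a Kronecker system with $n=1$ and $k=2$, some nontrivial constant combination of the rows or of the columns ranges over a one-dimensional space of vector pencils. Here no such combination does.

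**Remark 1.** Squareness is essential. Let $P$ be $m\times n$ with $m<n$, and let $\epsilon\ge1$. Put $s=\epsilon n+\eta m$ and $t=\epsilon(n-m)$. By [9, Thm. 1], $\mathbb G_{\eta+1}(P)$ consists of $(m+s)\times(n+s)$ pencils and has dimension $s^2+(k-1)mn+1$.

Consider instead the pencils of this size whose first $km$ rows are $[L\ \ 0]$ with $L\in\mathbb G_k(P)$, and whose last $t$ rows $R$ are arbitrary. Their space has dimension larger by $t(2n+t)$. A minimal basis $Q$ of the right null space of $[L\ \ 0]$ has at least $t+1$ columns. At each point of $\mathbb C\cup\{\infty\}$, a rank drop of $RQ$ is thus a condition of codimension at least two on $R$. For almost every $R$ there is no such point. The enlarged pencil is then unimodularly equivalent to $L\oplus I_t$, and likewise for the reversals. So almost every member of the larger space is still a strong linearization.

## 4. Intersections of Block Kronecker Ansatz Spaces

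We say that a Kronecker system $\mathcal G$ *contains* a scalar system $(\mathcal V,\Phi)$ if $\mathcal V\subseteq\mathcal G$ and the map of $\mathcal G$ restricts to $\Phi$. An intersection of Kronecker systems means the set of pencils that lie in all of them and on which their maps agree.

To compare Kronecker systems we attach to $\mathcal G=E\mathcal G_\eta F$ its *frame*. This is the injective linear map
$$B:\Pi_\eta^n\to\mathbb F^N,\qquad B(\Lambda_\eta^T\xi)=E\begin{bmatrix}\xi\\0\end{bmatrix}.$$
In the notation of Section 3, $W_2=B(\Pi_\eta^n)$ and $W_1(z)=B(\{p:p(z)=0\})$. We identify $W_2/W_1(z)$ with $\mathbb F^n$ by $B(p)\mapsto p(z)$.

**Lemma 4.** *Let $L_0=\lambda X+Y\in\mathcal G$ be regular and $P=\Phi(L_0)$.*

(a) *A pencil $L$ lies in $\mathcal G$ and has $\Phi(L)=Q$ if and only if the following holds whenever $L_0(z)$ is invertible: $L(z)L_0(z)^{-1}$ preserves $W_1(z)$ and $W_2$, and induces $Q(z)P(z)^{-1}$ on $W_2/W_1(z)$. In particular, $L_0$, $P$ and $B$ determine the system.*

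(b) *For all $z\in\mathbb C\cup\{\infty\}$, the range of $L_0(z)$ contains $W_1(z)$, and together with $W_2$ it spans the whole space. Here $L_0(\infty)=X$.*

(c) *If $X$ is invertible and $\Gamma=-YX^{-1}$, then $B$ extends to a linear map $\sigma:\mathbb F[\lambda]^n\to\mathbb F^N$ with $\sigma(\lambda p)=\Gamma\sigma(p)$.*

(d) *Let $\tilde L_0$ be a regular pencil with the same image $P$ in another Kronecker system of type $\eta$. Then a strict equivalence carries $L_0$, $\mathcal G$, $\Phi$ and $B$ to $\tilde L_0$ and to the space, map and frame of the other system.*

*Proof.* Take $E=F=I$. The blocks $C_1,C_2$ of $L_0$ are invertible. An invertible $L_0(z)$ maps $V_1$ onto $W_1(z)$ and $V_2(z)$ onto $W_2$, so (a) restates (1). Part (b) is read off from (2).

For $p\in\Pi_{\eta-1}^n$, the vector $\lambda B(p)-B(\lambda p)$ is a constant combination of the columns of $[K_\eta\ \ 0]^T$. It therefore equals $L_0(\lambda)\zeta$ for some constant $\zeta$. Hence $B(\lambda p)=\Gamma B(p)$, which gives (c).

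The outer factors in (3) preserve $\mathcal G_\eta$, $\Phi_\eta$ and $B$. This gives (d). ∎

We now build models of Kronecker systems. Following [13], identify $\mathbb F^N$ with $\Pi_{k-1}^n$, and a pencil $L$ with the trivariate polynomial $\Lambda_{k-1}(x)^TL(\lambda)\Lambda_{k-1}(y)$. The pencil in $\mathbb{DL}(P)$ with ansatz polynomial $v\in\Pi_{k-1}$ becomes
$$D_v(P)=\frac{(\lambda-y)P(x)v(y)-(\lambda-x)v(x)P(y)}{x-y}.$$
For forms $a,b$ with $|a|=\epsilon$ and $|b|=\eta$, let $\mathcal G[a,b]$ consist of all pencils
$$a(x)b(y)M(x,y,\lambda)+(\lambda-x)a(x)A(x,y)+(\lambda-y)b(y)A'(x,y).\tag{7}$$
Here $M$, $A$, $A'$ are $n\times n$ of grades $(\eta,\epsilon,1)$, $(\eta-1,k-1)$ and $(k-1,\epsilon-1)$, and negative grade means zero. Put $\Phi(L)=M(\lambda,\lambda,\lambda)$. This is well defined, since (7) equals $ab\,\Phi(L)$ at $x=y=\lambda$.

**Lemma 5.**

(a) *$\mathcal G[a,b]$ is a Kronecker system of type $|b|$ with frame $p\mapsto ap$. It contains $D_{ab}(P)$ for all $P$, and $\Phi(D_{ab}(P))=P$.*

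(b) *Let $a_ib_i=v$ be factorizations of one form $v$ of grade $k-1$. Put $u_1=\gcd(a_i)$, $w=\operatorname{lcm}(a_i)/u_1$ and $u_2=v/(u_1w)$. The intersection of the $\mathcal G[a_i,b_i]$ is the scalar system*
$$\mathcal D[u_1,w,u_2]=\{D_v(P)+(\lambda-x)(u_1w)(x)A+(\lambda-y)(u_2w)(y)A'\},$$
*where $P$ is arbitrary and $A,A'$ have grades $(|u_2|-1,k-1)$ and $(k-1,|u_1|-1)$. Its ansatz spaces have dimension $k(k-1-|w|)n^2+1$.*

*Proof.* (a) By (2) and (4), $\mathcal G[\lambda^\epsilon,\lambda^\eta]=\mathcal G_\eta$, and the last two terms of (7) form the kernel of $\Phi$. For general $a,b$, apply in the variables $x$ and $y$ automorphisms of $\Pi_{k-1}$ that extend $x^\epsilon p\mapsto ap$ and $y^\eta p\mapsto bp$.

Given $P$, choose $M$ with $M(t,t,t)=P(t)$. Since $M$ is linear in $\lambda$, we have $(x-y)M=(\lambda-y)M(x,y,x)-(\lambda-x)M(x,y,y)$. Consequently
$$\begin{aligned}D_{ab}(P)-a(x)b(y)M={}&(\lambda-y)b(y)\,\frac{P(x)a(y)-a(x)M(x,y,x)}{x-y}\\&-(\lambda-x)a(x)\,\frac{b(x)P(y)-b(y)M(x,y,y)}{x-y}.\end{aligned}$$
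The numerators vanish for $x=y$ and have grades $(k,\epsilon)$ and $(\eta,k)$. So the quotients are polynomials of the grades required in (7).

(b) Setting $x=y=\lambda$ shows that the maps $\Phi$ agree on common pencils. A representation $L-D_v(P)=(\lambda-x)\tilde A+(\lambda-y)\tilde A'$ is unique, because $(\lambda-x)\tilde A+(\lambda-y)\tilde A'=0$ implies $\tilde A'=-\tilde A$ and $(x-y)\tilde A=0$. Membership in $\mathcal G[a_i,b_i]$ means that $a_i(x)$ divides $\tilde A$ and $b_i(y)$ divides $\tilde A'$, where $\tilde A$ and $\tilde A'$ have grades $(k-2,k-1)$ and $(k-1,k-2)$. Taking least common multiples gives the description and the dimension.

The intersection contains regular pencils by eigenvalue exclusion. Hence it is a scalar system. ∎

These models account for every relative position of two Kronecker systems that share a scalar system.

**Theorem 2 (Normal Form for Pairs).** *Let $\mathcal G$ and $\mathcal G'$ be Kronecker systems, of types $\eta,\eta'$ and with frames $B,B'$, that contain a common scalar system. There are coprime forms $f,g$ with $|f|\le\epsilon$, $|g|\le\eta$ and $\eta'-\eta=|f|-|g|$ such that*
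$$B(gh)=B'(fh)\qquad\text{for all }h\in\Pi_{\eta-|g|}^n.\tag{8}$$
*For any forms $u_1,u_2$ of grades $\epsilon-|f|$ and $\eta-|g|$, a single strict equivalence carries $\mathcal G$ and $\mathcal G'$, with their maps and frames, to*
$$\mathcal G[u_1f,u_2g]\quad\text{and}\quad\mathcal G[u_1g,u_2f].$$
*It carries their intersection to $\mathcal D[u_1,fg,u_2]$.*

*Proof.* Let $(\mathcal V,\Phi)$ be the common system, and put $U=W_2\cap W_2'$.

*Step 1: comparison at one point.* For all but finitely many $z\in\mathbb F$, the polynomial $\det\phi_z$ does not divide $c$. Fix such a $z$, and fix $L_0\in\mathcal V$ with $L_0(z)$ invertible. View $\mathbb F^N$ as a module over the algebra generated by the matrices $L(z)L_0(z)^{-1}$, $L\in\mathcal V$.

By Lemma 4(a), $W_2/W_1(z)$ and $W_2'/W_1'(z)$ are both the module $\mathcal S=\mathbb F^n$ with action $\phi_z(L)\phi_z(L_0)^{-1}$. Every $n\times n$ matrix occurs in this action. So $\mathcal S$ is simple and has only scalar endomorphisms. It occurs exactly once in a composition series of $\mathbb F^N$, since otherwise $(\det\phi_z)^2$ would divide $\det L(z)$.

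It follows that $\mathcal S$ does not occur in $W_1(z)$, in $W_1'(z)$, or in $W_2/U\subseteq\mathbb F^N/W_2'$. Hence it occurs exactly once in $U$, and both natural maps $U\to\mathcal S$ are onto. They are proportional, since two independent ones would map $U$ onto $\mathcal S\oplus\mathcal S$. Thus there is a scalar $\rho(z)\ne0$ such that
$$B(p)=B'(p')\ \Longrightarrow\ p'(z)=\rho(z)p(z),$$
and the vectors $p(z)$ occurring here span $\mathbb F^n$.

*Step 2: proof of (8).* One nonzero pair $(p,p')$ shows that $\rho$ agrees almost everywhere with a quotient $f/g$ of coprime forms, where $|f|-|g|=\eta'-\eta$. Every pair then satisfies $gp'=fp$. So it has the form $(gh,fh)$ with $h\in\Pi^n_{\eta-|g|}$, and in particular $|g|\le\eta$. By Step 1, the vectors $h$ that occur include $h_1,\dots,h_n$ with $\delta=\det[h_1\ \cdots\ h_n]\ne0$.

Now choose $L_0\in\mathcal V$ with invertible leading coefficient and with no eigenvalue among the roots of $\delta$. Let $\sigma,\sigma'$ be the extensions of $B,B'$ from Lemma 4(c). The map $\tau(h)=\sigma(gh)-\sigma'(fh)$ satisfies $\tau(\lambda h)=\Gamma\tau(h)$ and vanishes on $h_1,\dots,h_n$. It therefore vanishes on $\delta\,\mathbb F[\lambda]^n$. As $\delta(\Gamma)$ is invertible, $\tau=0$, which proves (8).

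Consequently $\dim U=(\eta-|g|+1)n$, and $\dim(W_2+W_2')=(\eta+|f|+1)n\le kn$. Thus $|f|\le\epsilon$.

*Step 3: the normal form.* Put $v=u_1u_2fg$. Choose $L_0\in\mathcal V$ with invertible leading coefficient and with no eigenvalue among the roots of $v$, and let $P=\Phi(L_0)$. By eigenvalue exclusion, $D_v(P)$ is regular. By Lemmas 4(d) and 5(a), we may assume that $L_0=D_v(P)$, $\mathcal G=\mathcal G[u_1f,u_2g]$ and $B(p)=u_1fp$.

The system $\mathcal G[u_1g,u_2f]$ has type $\eta'$ and contains $L_0$. Its frame $B''(p)=u_1gp$ satisfies (8) in place of $B'$. For constant $h$, Lemma 4(c) therefore gives $f(\Gamma)B'(h)=f(\Gamma)B''(h)$. Since $f(\Gamma)$ is invertible, $B'$ and $B''$ agree on constant vectors. By Lemma 4(c) they agree everywhere. Lemma 4(a) now shows that $\mathcal G'=\mathcal G[u_1g,u_2f]$, and Lemma 5(b) gives the intersection. ∎

Apply Theorem 2 to two representations $E\mathcal G_\eta F$ of the same system. The dimension formula forces $|fg|=0$. So the frame of a Kronecker system is unique up to a scalar.

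### 4.1. The General Superpartition Principle

**Theorem 3 (Superpartition and Eigenvalue Exclusion).** *Let $(\mathcal V,\Phi)$ be a scalar system contained in at least one Kronecker system. It determines an integer $\eta_0\ge0$ and, up to a scalar, a form $w$ with $\eta_0+|w|\le k-1$, for which the following statements hold.*

1. *Let $u_1,u_2$ be any forms of grades $k-1-|w|-\eta_0$ and $\eta_0$. After one strict equivalence, the Kronecker systems containing $\mathcal V$ are exactly*
$$\mathcal G[u_1w_1,u_2w_2],\qquad w_1w_2=w.$$
*They correspond bijectively to the divisors of $w$ over $\mathbb F$, taken up to scalars.*

2. *Their intersection is then $\mathcal D[u_1,w,u_2]$. Its ansatz spaces have dimension $k(k-1-|w|)n^2+1$.*

3. *For regular $P$ of degree $k$, the ansatz space of this intersection contains a strong linearization of $P$ if and only if no root of $w$ is an eigenvalue of $P$.*

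*Every pair $(\eta_0,w)$ with $\eta_0+|w|\le k-1$ occurs.*

*Proof.* Among the Kronecker systems containing $\mathcal V$, choose $\mathcal G^-$ of smallest type $\eta_0$ and $\mathcal G^+$ of largest type.

By Lemma 5(b), the intersection in Theorem 2 also lies in $\mathcal G[u_1fg,u_2]$ and in $\mathcal G[u_1,u_2fg]$. These have types $\eta-|g|$ and $\eta'+|g|$. Hence $|g|=0$ whenever the first member of the pair is $\mathcal G^-$ or the second is $\mathcal G^+$, and we may take $g=1$.

For any Kronecker system $\mathcal G'$ containing $\mathcal V$, (8) therefore reads
$$B^-(h)=B^+(wh),\qquad B^-(h)=B'(w_2h),\qquad B'(h)=B^+(w_1h)$$
with forms $w,w_1,w_2$. Since $B^+$ is injective, $w=w_1w_2$.

Bring $\mathcal G^-$ and $\mathcal G^+$ to the normal forms $\mathcal G[u_1w,u_2]$ and $\mathcal G[u_1,u_2w]$. Then $\mathcal V\subseteq\mathcal D[u_1,w,u_2]$, so all the systems listed in statement 1 contain $\mathcal V$. Conversely, $B'$ is now multiplication by $u_1w_1$. Hence $\mathcal G'=\mathcal G[u_1w_1,u_2w_2]$ by Lemma 4(a). By Lemma 5(b), nonproportional divisors give different systems. This proves statements 1 and 2. It also shows that $\mathcal G^\pm$ are unique, so $w$ is unique up to a scalar.

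For statement 3, let $L_0$ be a regular pencil in the intersection, and let $z$ be a root of $w$. Since $B^-(h)=B^+(wh)$, Lemma 4(b) gives
$$W_2^-\subseteq W_1^+(z)\subseteq\operatorname{range}L_0(z).$$
By the same lemma, $W_2^-$ and the range of $L_0(z)$ span the whole space. So $L_0(z)$ is invertible, and $z$ is not an eigenvalue.

Conversely, suppose that no root of $w$ is an eigenvalue of $P$. We are free to choose $u_1$ and $u_2$ with the same property. Then $D_{u_1wu_2}(P)$ is a strong linearization in the intersection.

Finally, take $\mathcal V=\mathcal D[u_1,w,u_2]$, with associated form $\tilde w$. It lies in systems of types $|u_2|$ and $|u_2|+|w|$, so $|\tilde w|\ge|w|$. Statement 2 gives $|\tilde w|\le|w|$. Hence these two systems are $\mathcal G^-$ and $\mathcal G^+$, and the associated pair is $(|u_2|,w)$. ∎

Thus two different Kronecker systems can share a scalar system only at the price of an excluded eigenvalue. Each root of $w$, counted with multiplicity, costs exactly $kn^2$ dimensions. A scalar system lies in at most $2^{k-1}$ Kronecker systems. This number is reached precisely when it is strictly equivalent to $\{D_w(P)\}$ for a form $w$ with $k-1$ distinct roots in $\mathbb F\cup\{\infty\}$.

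**Example 2.** The double space $\mathbb{DG}_{\eta+1}$ of [9] belongs to $\mathcal D[\lambda^\eta,\lambda^{\epsilon-\eta},\lambda^\eta]$. Theorem 3 returns its dimension $2k\eta n^2+1$ and, for $\eta<\epsilon$, the condition $\det P_0\ne0$. The superpartition property [9, Thm. 8] reflects the fact that the divisors of $\lambda^{\epsilon-\eta}$ form a chain.

By Theorem 2, no other relative position of two systems of types $\eta$ and $\epsilon$ lets them share a larger scalar system, because $|fg|\ge\epsilon-\eta$.

**Example 3.** Let $k=3$, and let $w=\lambda$ have grade two, so that its roots are $0$ and $\infty$. The pencils
$$D_w(P)=\begin{bmatrix}-P_3&\lambda P_3&0\\ \lambda P_3&\lambda P_2+P_1&P_0\\0&P_0&-\lambda P_0\end{bmatrix}$$
lie in exactly four Kronecker systems, of types $0,1,1,2$. In one system of type $1$, the block $M$ of (2) occupies block rows $1,2$ and block columns $2,3$. In the other it occupies block rows $2,3$ and block columns $1,2$. These two copies of $\mathbb G_2(P)$ meet in a line.

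## 5. Ansatz Vectors and the Classical Ansatz Spaces

For $r\le k$, let $\mathbb L_i^{(r)}(P)$ consist of the pencils in $\mathbb L_i(P)$ whose ansatz vector lies in $\mathbb F^r\oplus0$. By [11], these are the ansatz spaces of systems of length $r$, and they have dimension $k(k-1)n^2+r$.

**Theorem 4 (Characterization of $\mathbb L_1$ and $\mathbb L_2$).** *Every ansatz system of length $r\ge2$ satisfies*
$$\dim\mathbb A(P)\le k(k-1)n^2+r\qquad(P\ne0).$$
*Equality holds if and only if $r\le k$ and the system is equivalent to $\mathbb L_1^{(r)}$ or $\mathbb L_2^{(r)}$.*

*Proof.* For almost every $v$, the space $\mathcal V_v=\Psi^{-1}(v\otimes\Pi_k^{n\times n})$ is a scalar system with kernel $\mathcal N=\ker\Psi$. Theorem 1 gives $\dim\mathcal N\le k(k-1)n^2$, which is the bound.

Assume equality. Then almost every $\mathcal V_v$ is a Kronecker system, up to transposition of $P$. By (6), the common kernel $\mathcal N$ determines the type $\eta$ and the spaces $W_1(z)$ and $V_2(z)$.

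Suppose $0<\eta<k-1$. Then $\mathcal N$ also determines $W_2=\sum_zW_1(z)$ and $V_1=\bigcap_zV_2(z)$. It therefore determines
$$\mathcal V_v=\{L:\ L(z)V_1\subseteq W_1(z),\ L(z)V_2(z)\subseteq W_2\text{ for all }z\}.$$
This is impossible, because nonproportional vectors $v$ give different spaces. So $\eta$ is $0$ or $k-1$. Transposing all pencils exchanges these two cases, and we assume $\eta=0$.

After a strict equivalence, $\mathcal N=\{L:L\Lambda_{k-1}=0\}$. The rule $\Theta(\Psi(L))=L\Lambda_{k-1}$ then defines an injective linear map on $\Pi_k^{rn\times n}$.

If $\mathcal V_v=E\mathcal G_0F$, then $F^{-1}\Lambda_{k-1}(z)$ and $\Lambda_{k-1}(z)$ both have range $V_2(z)$. Thus $F^{-1}\Lambda_{k-1}=\Lambda_{k-1}C$. The last block row shows that $C$ is polynomial, and the first that it is constant. It is also invertible. Hence, for almost every $v$,
$$\Theta(v\otimes P)=E_vPC_v\ \text{ for all }P,\qquad\text{or}\qquad\Theta(v\otimes P)=E_vP^TC_v\ \text{ for all }P,$$
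with constant matrices $E_v$ and $C_v$. Each alternative is an algebraic condition on $v$, so one of them holds for all $v$. Up to equivalence it is the first.

The tensors $E_v\otimes C_v$ now form a linear space of tensors of rank at most one. In such a space one of the two factors can be taken constant. If it were $E_v$, the range of $\Theta$ would have dimension at most $(k+1)n^2$, contrary to injectivity and $r\geq2$.

So $C_v=C$ is constant and invertible, and $\Theta(Q)=\hat EQC$ for some $N\times rn$ matrix $\hat E$. Injectivity shows that $\hat E$ has full column rank, whence $r\le k$. Complete $\hat E$ to an invertible matrix $E$. Then
$$E^{-1}L(I_k\otimes C^{-1})\Lambda_{k-1}=\begin{bmatrix}\Psi(L)\\0\end{bmatrix}\qquad(L\in\mathcal V).$$
This strict equivalence maps $\mathbb A(P)$ into $\mathbb L_1^{(r)}(P)$, and the dimensions agree. ∎

**Corollary 1.** *An ansatz system of any length satisfies $\dim\mathbb A(P)\le k(k-1)n^2+k$ for $P\neq0$. Equality holds if and only if it is equivalent to $\mathbb L_1$ or $\mathbb L_2$.*

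*Proof.* For $r\le k$, use Theorems 1 and 4. For $r>k$, surjectivity of $\Psi$ gives
$$\dim\ker\Psi\le2N^2-r(k+1)n^2=k(k-1)n^2-(r-k)(k+1)n^2,$$
so the inequality is strict. ∎

The proof of Theorem 4 shows in particular that, for $0<\eta<k-1$, the scalar $\alpha$ in (1) cannot be replaced by a longer ansatz vector without giving up some solutions of the homogeneous equation.

## 6. Conclusions

For real or complex square matrix polynomials, the known ansatz spaces are forced by their dimension. Up to equivalence, the block Kronecker spaces are the only largest ones with a scalar ansatz, and $\mathbb L_1$ and $\mathbb L_2$ are the only largest ones overall. Copies of block Kronecker spaces that share a scalar system are arranged like the divisors of a single form, whose roots are the eigenvalues that their intersection excludes.

We have not classified systems of smaller dimension, and Example 1 shows that they need not lie in a Kronecker system. The rectangular problem also remains open. By Remark 1, its answer must be different.

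## References

[1] M. I. Bueno, F. M. Dopico, J. Pérez, R. Saavedra, B. Zykoski, A simplified approach to Fiedler-like pencils via block minimal bases pencils, Linear Algebra Appl. 547 (2018) 45–104.

[2] M. I. Bueno, M. Martin, J. Pérez, A. Song, I. Viviano, Explicit block-structures for block-symmetric Fiedler-like pencils, arXiv:1711.06300.

[3] B. Das, S. Bora, Vector spaces of generalized linearizations for rectangular matrix polynomials, arXiv:1808.00517.

[4] F. De Terán, C. Hernando, A class of quasi-sparse companion pencils, in: Structured Matrices in Numerical Linear Algebra, Springer, 2019.

[5] J. Dieudonné, Sur une généralisation du groupe orthogonal à quatre variables, Arch. Math. 1 (1949) 282–287.

[6] F. M. Dopico, P. W. Lawrence, J. Pérez, P. Van Dooren, Block Kronecker linearizations of matrix polynomials and their backward errors, Numer. Math. 140 (2018) 373–426.

[7] J. Draisma, H. Kraft, J. Kuttler, Nilpotent subspaces of maximal dimension in semisimple Lie algebras, Compos. Math. 142 (2006) 464–476.

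[8] B. Eastman, I.-J. Kim, B. L. Shader, K. N. Vander Meulen, Companion matrix patterns, Linear Algebra Appl. 463 (2014) 255–272.

[9] H. Faßbender, P. Saltenberger, On a new kind of ansatz spaces for matrix polynomials, arXiv:1610.05988.

[10] N. Jacobson, Lie Algebras, Interscience, 1962.

[11] D. S. Mackey, N. Mackey, C. Mehl, V. Mehrmann, Vector spaces of linearizations for matrix polynomials, SIAM J. Matrix Anal. Appl. 28 (2006) 971–1004.

[12] B. Mathes, M. Omladič, H. Radjavi, Linear spaces of nilpotent matrices, Linear Algebra Appl. 149 (1991) 215–225.

[13] Y. Nakatsukasa, V. Noferini, A. Townsend, Vector spaces of linearizations for matrix polynomials: a bivariate polynomial approach, arXiv:1610.01859.
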